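# Minimax Consensus Time for Multiple Speed-Limited AUVs in Strong Incompressible Currents

Claude

*Autonomous unpublished manuscript*

**Abstract**—This study determines how long $N$ autonomous underwater vehicles (AUVs) need to reach consensus when the current may be much faster than their speed limit $U$. The vehicles are velocity-controlled points in dimension $d\ge2$. The current is time-varying, incompressible and $\Lambda$-Lipschitz in space, and it does not react to their random choices. First, in a periodic basin of side $L$ with an exact forecast of horizon $h\ge0$, the minimax expected consensus time is shown to have order
$$\frac LU\Big(1+\frac{L}{U\max\{h,1/\Lambda\}}\Big)^{d-1},$$
with constants that depend only on $d$. A sure deadline exists if $U\max\{h,1/\Lambda\}/L$ is above one constant, and does not exist if it is below another. Then, a distributed protocol that never measures the current is shown to attain the value for $h=0$ within a factor $O(\log N)$, along any directed spanning tree. Finally, open water is treated for a stream function bounded by $\Psi\ge U^2/\Lambda$, with second derivatives bounded by $\Lambda$. For fixed $N$, $h\le1/\Lambda$ and initial positions within $\Psi/U$ of the origin, the minimax order is $\Lambda^{-1}(\Lambda\Psi/U^2)^d$.

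## I. Introduction

Teams of AUVs have weak actuators and operate in a strongly disturbed environment. Their users nevertheless want a settling time that does not depend on the initial states, which is the purpose of fixed-time control [2].

Sliding mode consensus protocols reject a disturbance with a switching gain that exceeds it [3]. Van et al. [1] combined this approach with fixed-time backstepping for AUVs. They added a fuzzy approximator to reduce the gain and an auxiliary state to handle saturation. Their analysis does not compare the saturation level with the disturbance. It thus leaves open what settling time is possible when the disturbance is the larger of the two, and whether approximating it then helps.

Ocean currents are the natural instance of this situation. A weak vehicle can exploit a current if it knows the future of the flow. Isoperimetric growth of reachable sets gives controllability in periodic incompressible flows [4]. Burago, Ivanov and Novikov [5], [6] proved controllability in the whole space under a small mean drift condition, and Kryzhevich and Stepanov [7] gave another proof for steady flows. With incomplete information, replanning on forecasts [8] and reinforcement learning for rendezvous [9] have been proposed. To the author's knowledge, matching bounds on the consensus time are not available for a limited forecast.

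Three questions therefore arise: (i) the best settling time achievable by any controller, (ii) its dependence on the forecast horizon and the number of vehicles, and (iii) the loss incurred by a distributed controller that does not know the current. This paper addresses them for velocity-controlled vehicles. The results compare with earlier work as follows.

- The current need not be dominated by the input, as the disturbance is in [3]. In a periodic basin the minimax expected settling time is found up to constants, uniformly in $N$ (Theorem 1). The boundary for a sure deadline is also located up to a constant factor (Theorem 2).
- The future flow is known only over a horizon $h$, whereas [4]–[7] use all of it. The upper bound for $h\gtrsim L/U$ is essentially their reachability argument. The contribution is the sharp law for all shorter horizons, and its open-water counterpart for $h\le1/\Lambda$ and fixed $N$ (Theorem 4).
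- The value of an approximator such as that of [1] is quantified. In the basin, exact knowledge of the past and present current improves the worst case by at most $O(\log N)$ over a protocol that measures one relative position per vehicle (Theorem 3).

Several ideas are borrowed. The moment identity (10) goes back to Zel'dovich et al. [10], and power-law test functions for two-point motions to Baxendale and Stroock [11]. Convergence by positive divergence is Rantzer's principle [12], and Appendix A follows Nash [13]. The coin tossing in Section IV is the random-mate technique of [14]. A bound independent of the number of particles is known for coalescing reversible random walks [15]. Correcting a flow so that it preserves a finite measure is the idea of [7].

## II. Isoperimetry, Transport, Graph Theory and Problem Formulation

The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. The closed $\rho$-neighborhood of $A$ in the maximum norm is $A_\rho$. Positive constants $c,C$ depend only on $d\ge2$ and may change from line to line.

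### A. Isoperimetry

Let $\operatorname{vol}$ be the uniform probability measure on $\mathbb T=(\mathbb R/L\mathbb Z)^d$. For $s\in[0,1]$ put
$$I(s)=\min\{s,1-s\}^{1-1/d},\qquad \Theta(s)=\int_0^s\frac{d\sigma}{I(\sigma)},\qquad g_\gamma(s)=\Theta^{-1}\big(\min\{\Theta(s)+\gamma,\Theta(1)\}\big).$$
Then $g_\gamma$ is nondecreasing, $g_\gamma\circ g_{\gamma'}=g_{\gamma+\gamma'}$, and $g_\gamma\equiv1$ for $\gamma\ge2d$.

**Lemma 1.** There is $\alpha=\alpha(d)>0$ such that $\operatorname{vol}A_\rho\ge g_{\alpha\rho/L}(\operatorname{vol}A)$ for every nonempty compact $A\subset\mathbb T$. The ratio $g_\gamma(s)/s$ is nonincreasing. If $\gamma\le1$, then $\beta:=g_\gamma(0)=(\gamma/d)^d$, and for $1\le m\le1/(2\beta)$,
$$g_\gamma(s)\ge(1+\sqrt m\,\beta)\,s\qquad\text{for }s\le1-m\beta.\tag{1}$$

*Proof.* Let $s(\rho)$ be the volume of the Euclidean $\rho$-neighborhood of $A$, which lies in $A_\rho$. The coarea formula and the relative isoperimetric inequality in a cube [6, Eq. (2.11)] give $s'\ge\alpha I(s)/L$ almost everywhere. Integration proves the first claim.

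The second holds because $\partial_\gamma\log g_\gamma=I(g_\gamma)/g_\gamma$ and $I(s)/s$ is nonincreasing. It therefore suffices to check (1) at $s=1-m\beta$. There
$$g_\gamma(s)-s=\big[m-(m^{1/d}-1)^d\big]\beta\ge m^{1-1/d}\beta\ge\sqrt m\,\beta.\qquad\blacksquare$$

**Lemma 2** ([16]). Let $w$ be the probability measure on $\mathbb R^d$ with density proportional to $\exp(-\sqrt{1+\|x\|^2/D^2})$. Every Borel set $A$ satisfies $w(A_\rho)\ge\min\{1/2,\ e^{c\rho/D}w(A)\}$.

This is the Cheeger inequality for a log-concave measure, integrated in $\rho$ and rescaled.

### B. Transport

Consider a relation $Q\to Q'$ on a finite set of cells with weights $\nu(Q)$, in which every cell has a successor. Let $\mathcal R(A)$ be the set of successors of the cells in $A$.

**Lemma 3** (supply–demand theorem [17]). If a measure $\mu$ on the cells satisfies $\mu(A)\le\lambda\nu(\mathcal R(A))$ for all $A$, then some stochastic matrix $P$ supported on the relation satisfies $\mu P\le\lambda\nu$.

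### C. Graph theory

A sensing graph is needed only in Theorem 3. It is assumed to contain a directed spanning tree rooted at vehicle 1. Each vehicle $i\ne1$ knows its parent $\pi(i)$ in this tree and measures $z_i=x_i-x_{\pi(i)}\in[-L/2,L/2]^d$.

### D. Dynamics of AUVs and control objective

The vehicles obey
$$\dot x_i=V(t,x_i)+u_i,\qquad |u_i|\le U,\qquad i=1,\dots,N,\tag{2}$$
where $N\ge2$ and $u_i$ is the saturated velocity through the water. Collisions are not modeled.

**Assumption 1 (periodic basin).** The domain is $\mathbb T$. The current $V$ is continuous. As a function of $x$ it is $C^1$, divergence-free and $\Lambda$-Lipschitz in the maximum norm.

**Assumption 2 (open water).** The domain is $\mathbb R^d$, and $V_j=\sum_k\partial_k\psi_{jk}$ for a skew-symmetric stream function $\psi(t,x)$. Its entries and their first two spatial derivatives are continuous, with $|\psi_{jk}|\le\Psi$ and $|\partial_l\partial_m\psi_{jk}|\le\Lambda$.

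A *protocol with horizon $h\ge0$* is a measurable rule that determines the inputs on $[0,t]$ from the initial positions, a random seed, and the whole current on $[0,t+h]$. In open water it is given $\psi$ on that interval. Thus $h=0$ already covers centralized feedback with a perfect approximator of the past and present current. The current does not depend on the seed.

*Control objective:* Let $T$ be the first time after which $x_1=\dots=x_N$ forever. The aim is to determine
$$T^*=\inf_{\text{protocols}}\ \sup_{V,\,x(0)}\ \mathbb E\,T.$$
Put
$$\tau=\max\{h,1/\Lambda\},\qquad \mathcal T_h=\frac LU\Big(1+\frac L{U\tau}\Big)^{d-1}.$$

**Theorem 1.** Under Assumption 1, $c\,\mathcal T_h\le T^*\le C\,\mathcal T_h$ for all $N\ge2$ and $h\ge0$. Moreover, one protocol has $T\le\bar T$ for all $N$ and all initial positions, where $\bar T$ depends only on the current and the seed, and $\mathbb E\bar T\le C\mathcal T_h$.

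**Theorem 2.** Let Assumption 1 hold. If $U\tau\ge CL$, a deterministic protocol always achieves $T\le CL/U$. If $U\tau\le cL$, no protocol has an almost sure deadline valid for all currents and initial positions. In that case every deterministic protocol has $T=\infty$ for some current and initial positions.

**Theorem 3.** Under Assumption 1 and the graph condition of Section II-C, there is a protocol with $\mathbb ET\le C\mathcal T_0\log N$ for all currents and initial positions. Vehicle $i$ uses only $z_i$, a common clock, private random numbers, and the constants $U,\Lambda,L$.

**Theorem 4.** Let Assumption 2 hold, with $\Pi:=\Lambda\Psi/U^2\ge1$ and $h\le1/\Lambda$. Restrict the initial positions to $|x_i(0)|\le\Psi/U$. Then
$$c\,\Lambda^{-1}\Pi^d\le T^*\le C\,\Lambda^{-1}\Pi^d\log N.$$
For arbitrary initial positions, the upper bound holds with the additional term $C\max_i|x_i(0)|/U$.

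One maneuver is used throughout. Let $\Phi_{s,t}$ be the flow of a $\Lambda$-Lipschitz current, and call its trajectories *drifters*. A vehicle at $x$ at time $s$ joins the drifter then at $y$ by following
$$x(t)=\Phi_{s,t}(y)+\Big(1-\frac{t-s}{\delta}\Big)(x-y),\qquad s\le t\le s+\delta.\tag{3}$$
For $\delta\le1/\Lambda$ this requires speed at most $2|x-y|/\delta$, and no forecast.

## III. Consensus Control Design with a Forecast

This section proves the upper bounds in Theorems 1 and 2. From the current and a common seed, all vehicles compute the same finite family of solutions of (2), called *tokens*. Each vehicle boards a token and follows it. The tokens are then made to coalesce.

**Step 1: An expanding relation.** Let $\delta\le\tau/2$, $t_k=k\delta$, $\Phi_k=\Phi_{t_k,t_{k+1}}$, $\gamma=\alpha U\delta/(4L)$ and $g=g_\gamma$. Divide $\mathbb T$ into equal cubic cells of side $\eta$. We construct relations $\mathcal R_k$, known at time $t_k$, with three properties:

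- (a) $Q\to Q$ for every cell.
- (b) If $Q\to Q'$, $x\in Q$ and $y\in Q'$, a vehicle can move from $x$ at time $t_k$ to $\Phi_k(y)$ at time $t_{k+1}$ using the available information.
- (c) $\operatorname{vol}\mathcal R_k(A)\ge g(\operatorname{vol}A)$ for every nonempty union of cells $A$.

If $h\le1/\Lambda$, take $\eta\le U\delta/8$, and relate cells whose distance is at most $U\delta/4$. Then (b) follows from (3), and (c) from Lemma 1.

If $h>1/\Lambda$, the current is known two steps ahead. Put $Q\to Q'$ if a path with $|u|\le U/2$ leads from $\bar Q$ to $\Phi_k(\bar Q')$ during the step. Choose $\eta$ so that $\eta e^{\Lambda\delta}(\Lambda+2/\delta)\le U/2$. Adding an affine function of time, of size at most $\eta e^{\Lambda\delta}$, moves the endpoints of this path to $x$ and $\Phi_k(y)$. This proves (b).

For (c), split the step into $n\ge\Lambda\delta$ equal parts. By (3), in each part the reachable set at speed $U/2$ contains a volume-preserving image of the $U\delta/(4n)$-neighborhood of the preceding one. Lemma 1, applied $n$ times, gives (c). Property (a) is clear in both cases. Paths and matrices are selected from compact sets with closed dependence on the data, so the selections can be taken measurable.

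If $U\tau\ge CL$, choose $\delta$ so that $\gamma=2d$. By (c), all cells are then related, so every vehicle can join the same drifter in one step. This proves the first part of Theorem 2.

For the rest of the section take $\delta=\min\{\tau/2,\,4L/(\alpha U)\}$. Then
$$\gamma\le1,\qquad\beta=(\gamma/d)^d\le\gamma^2/4,\qquad\delta/\beta\le C\mathcal T_h.\tag{4}$$

**Step 2: Spreading and draining.** In a *move*, a token draws a successor $Q'$ of its cell from a stochastic matrix, draws $y$ uniformly in $Q'$, and travels to $\Phi_k(y)$. Since $\Phi_k$ preserves volume, Lemma 3 has the following consequence. If the law $\mu$ of the token satisfies
$$\mu(A)\le\lambda\operatorname{vol}\mathcal R_k(A)\quad\text{for every union of cells }A,\tag{5}$$
then some move produces a density at most $\lambda$. The law $\mu$ can be computed from the past current.

*Spreading.* A point mass satisfies (5) with $\lambda=1/g(0)$. If a probability law has density at most $1/s$, Lemma 1 gives
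$$\mu(A)\le\min\{\operatorname{vol}A/s,\,1\}\le g(\operatorname{vol}A)/g(s).$$
One move therefore lowers the density bound to $1/g(s)$. After $n_0=\lceil2d/\gamma\rceil$ steps, a token started at any point is exactly uniform.

*Draining.* Let $Z$ be a union of cells with $\operatorname{vol}Z\ge m\beta$, where $1\le m\le1/(2\beta)$. By (1), the restriction of $\operatorname{vol}$ to $Z^c$ satisfies (5) with $\lambda=(1+\sqrt m\beta)^{-1}$. Hence there is a move, depending only on $Z$ and $\mathcal R_k$, with the property
$$\text{density}\le\lambda\mathbf 1_{Z^c}\ \text{ before}\quad\Longrightarrow\quad\text{density}\le\frac{\lambda}{1+\sqrt m\,\beta}\ \text{ after}.\tag{6}$$

**Step 3: One merger among $2m$ tokens.** Let $m\beta\le1/2$, and fix any starting positions. Half of the tokens, the *anchors*, drift. The others, the *searchers*, spread independently for $n_0$ steps.

In each of the next $n=\lceil1/(m^{3/2}\beta)\rceil$ steps, apply the following rule. If two tokens have a common successor cell, they travel to the same point and merge, after which the group drifts. Otherwise the successor sets of the anchors are disjoint, so their union $Z_k$ has volume at least $m\beta$. By (a), no searcher lies in $Z_k$. The searchers then independently make the draining move for $Z_k$.

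Until a merger occurs, the anchors follow deterministic paths. If their successor sets intersect in one of the $n$ steps, a merger is certain. If not, failure requires every searcher to avoid all the sets $Z_k$. By (6) and independence, this has probability at most
$$(1+\sqrt m\,\beta)^{-nm}\le(1+nm^{3/2}\beta)^{-1}\le\tfrac12.$$

**Step 4: Boarding.** All of $\mathbb T$ can board $K_0\le C\beta^{-2}$ tokens within two steps. If $h\le1/\Lambda$, start the tokens as drifters on a grid of spacing at most $U\delta/2$ and use (3).

If $h>1/\Lambda$, both steps are known at time zero. Sample $\lceil\beta^{-2}\rceil$ cells uniformly and independently. Call a cell *bad* if it has no $\mathcal R_1$-successor in the sample. Each cell is bad with probability at most $e^{-1/\beta}<\beta$. We can therefore fix a sample whose bad cells have volume less than $\beta$.

From any initial position, the first step reaches a set of volume at least $\beta$, so it can end outside the bad cells. In the second step the vehicle joins the drifter from the center of a sampled cell. These drifters are the tokens.

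**Step 5: Coalescence.** Let $m_0=\lceil\gamma^{-1/2}\rceil$. By (4), $m_0\beta\le1/2$ and $m_0^{3/2}\beta\le C\gamma$. When $K\ge2$ tokens remain, set
$$m=m(K)=\min\{\lfloor K/2\rfloor,m_0\}.$$
Form $\lfloor K/(2m)\rfloor\ge K/(4m)$ disjoint groups and run Step 3 in each, while the other tokens drift. This round takes at most $C_1/(m^{3/2}\beta)$ steps, and removes at least $K/(8m)$ tokens in expectation.

Define
$$G(K)=\frac{8C_1}{\beta}\sum_{k=2}^K\frac1{k\sqrt{m(k)}}.$$
The summands decrease with $k$. The expected decrease of $G$ in a round is therefore at least
$$\frac{8C_1}{\beta K\sqrt m}\cdot\frac K{8m}=\frac{C_1}{m^{3/2}\beta},$$
which bounds the length of the round. The expected number of steps until one token remains is thus at most
$$G(K_0)\le\frac C\beta\Big(\sum_{k\ge2}k^{-3/2}+\frac{\log K_0}{\sqrt{m_0}}\Big)\le\frac C\beta.$$
The last token drifts forever. The token process involves neither $N$ nor the initial positions, so (4) proves the upper bound of Theorem 1. $\blacksquare$

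## IV. Distributed Consensus Control without Knowledge of the Current

This section proves Theorem 3. If $\Lambda<U/L$, replace $\Lambda$ by $U/L$, which changes $\mathcal T_0$ by a bounded factor. Then $r:=U/(2\Lambda)\le L/2$.

**Step 1: The protocol.** Vehicle 1 drifts. The others work in rounds of equal length. A vehicle with $z_i=0$ at the start of a round is *attached*, and from then on uses the componentwise law
$$u_i=-U\operatorname{sign}(z_i).\tag{7}$$
Solutions are taken in Filippov's sense, with any measurable nonanticipative choice where they are not unique.

An unattached vehicle tosses a fair coin at the start of each round. It either *rests*, with $u_i=0$, or *searches*. A search begins with $n_1=\lceil C(L/r)^2\rceil$ intervals of length $1/(5\Lambda)$. On these, the vehicle applies independent constant inputs, uniform in $[-U,U]^d$. It then uses
$$u_i=\phi(z_i),\qquad\phi(z)=-Ur^{d-1}\big(|z|^{-d}-(2/L)^d\big)z,\tag{8}$$
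until $|z_i|\le r$, and (7) for the rest of the round.

On $\{|z|\ge r\}$ we have $|\phi|\le U$. The field $\phi$ vanishes where $|z|=L/2$, so it is Lipschitz on this part of the torus. Since $\operatorname{div}(|z|^{-d}z)=0$ by homogeneity,
$$\operatorname{div}\phi=\kappa:=d\,2^dUr^{d-1}/L^d\quad\text{almost everywhere}.$$
The round length is $n_1/(5\Lambda)+C/\kappa+1/\Lambda$. This is at most $C\mathcal T_0$ because $d\ge2$.

Under (7), $\frac{d}{dt}|z_i|\le\Lambda|z_i|+|u_{\pi(i)}|-U\le\Lambda|z_i|$ wherever $0<|z_i|<L/2$. By Gronwall's inequality, an attached vehicle keeps $z_i=0$ forever.

**Step 2: Search for a drifting parent.** Condition on the past. Suppose that $i$ searches and its parent follows a drifter $y(t)$. Then
$$\dot z_i=\big[V(t,y+z_i)-V(t,y)\big]+u_i.$$
The bracket is a divergence-free, $\Lambda$-Lipschitz field that vanishes at $z_i=0$. By Appendix A, after the random inputs $z_i$ has a Lebesgue density $f$ with $\|f\|_{L^2}^2\le CL^{-d}$.

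Let $B$ be the set of starting points from which (8) keeps $|z_i|>r$ for a time $t$. The flow is injective on $B$ and multiplies volume by $e^{\kappa t}$. Hence $B$ has Lebesgue measure at most $L^de^{-\kappa t}$, and
$$\int_Bf\le Ce^{-\kappa t/2}\le\tfrac12\qquad\text{for }t=C/\kappa.$$
Once $|z_i|\le r$, law (7) gives $\frac d{dt}|z_i|\le-U/2$, so $z_i$ vanishes within time $1/\Lambda$. The search succeeds with probability at least $1/2$.

**Step 3: The network.** For an unattached $i$, let $j$ be the first vehicle in the sequence $\pi(i),\pi(\pi(i)),\dots$ that is unattached or is the root. With probability at least $1/4$, vehicle $i$ searches and $j$ rests. The parent of $i$ then drifts with $j$.

Thus $i$ becomes attached with conditional probability at least $1/8$ in each round. The expected number of rounds until all vehicles are attached is at most
$$\sum_{n\ge0}\min\{1,N(7/8)^n\}\le C\log N.\qquad\blacksquare$$

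## V. Lower Bounds for Arbitrary Controllers

It suffices to consider vehicles 1 and 2. We construct a random current against which every protocol is slow on average. By Fubini's theorem, the supremum over fixed currents is at least this average.

**Step 1: A random current.** Measure time in units of $2\tau$ and length in units of $\ell$, where $\ell=L$ in this section. The speed limit becomes $\varepsilon=2U\tau/\ell$, and the horizon is at most $1/2$.

Let $\psi^0$ have the two nonzero entries $\psi^0_{12}=-\psi^0_{21}=\chi(\|x\|^2)$, where $\chi$ is smooth and $\psi^0\not\equiv0$ is supported in $\|x\|\le1/4$. It generates a vortex, whose time-one map we call $\Phi^0$. Let $\vartheta\ge0$ be continuous, supported in $[1/2,1]$, with integral one.

Scale $\chi$ down so that $\Phi^0$ is not the identity, and every orthogonal image of $\vartheta(t)\psi^0$ has entries at most $1$ and second spatial derivatives at most $d^{-2}$.

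On $[k,k+1]$, the current is $\vartheta(t-k)$ times a copy of this vortex. Its center is uniform and its orientation is Haar distributed in $O(d)$, with all choices independent. Every realization satisfies Assumption 1. The first half of each step is calm, so the positions at time $k$ are independent of the $k$-th vortex. Write $\mathbb E_k$ for expectation given the seed and the earlier vortices.

Let $\varrho(t)$ be the Euclidean distance between the two vehicles, with $\varrho_k=\varrho(k)$ and $\varrho_0=1/2$. Since $|\dot\varrho|\le C(\varrho+\varepsilon)$, there is $b_0\ge2$ such that, for any inputs,
$$\varrho_k\ge b_0\varepsilon\quad\Longrightarrow\quad\varrho_k/b_0\le\varrho(t)\le b_0\varrho_k\quad\text{on }[k,k+1].\tag{9}$$

**Step 2: Small separations.** Let $\Phi$ be the flow map of step $k$. Whatever the inputs, $x_i(k+1)=\Phi(x_i(k))+O(\varepsilon)$. When $\zeta=\varrho_k+\varepsilon/\varrho_k$ is small, Taylor's formula gives
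$$\varrho_{k+1}=\varrho_k\big(Y+O(\zeta)\big),\qquad Y=\|D\Phi(x_1(k))\,e\|,$$
where $e$ is the unit vector from $x_1(k)$ to $x_2(k)$.

The conditional law of $Y$ is fixed, and $Y$ is bounded away from $0$ and $\infty$. Indeed, $Y=1$ if $x_1(k)$ is outside the ball of the vortex. Otherwise $Y$ is distributed as $\|D\Phi^0(y)\omega\|$, with $y$ uniform in the ball and $\omega$ independent and uniform on the unit sphere.

If $\det M=1$, the ellipsoid $\{v:\|Mv\|\le1\}$ has the volume of the unit ball. In polar coordinates this says $\mathbb E\|M\omega\|^{-d}=1$. Therefore
$$\mathbb E\,Y^{-d}=1.\tag{10}$$
If $Y$ were constant, $D\Phi^0$ would be orthogonal everywhere. Then $\Phi^0$ would be a rigid motion, and hence the identity. So $\mathbb P(Y>1)>0$, and strict Jensen inequalities give $\theta>0$ with
$$\mathbb E\,Y^{1-d}\le1-\theta,\qquad\mathbb E\,Y^{-1-d}\ge1+\theta.$$

Define
$$F(\varrho)=\varrho^{-d}+b\,\varrho^{1-d}-b\,\varepsilon\,\varrho^{-1-d}.$$
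The last two terms absorb the errors caused by the curvature of the flow and by the inputs. The three moment relations give
$$\mathbb E_kF(\varrho_{k+1})-F(\varrho_k)\le\varrho_k^{-d}\,\zeta\,(C-b\theta+Cb\zeta).$$
Take $b=2C/\theta$. Then choose $b_1\ge\max\{db_0^2,2bb_0\}$ so large that the right side is nonpositive for $b_1\varepsilon\le\varrho_k\le1/b_1$.

**Step 3: Stopping.** Let $\varepsilon$ be below a sufficiently small constant, and let $k^*$ be the first $k$ with $\varrho_k<b_1\varepsilon$. By (9),
$$T\ge k^*,\qquad\varrho_{k^*}\ge b_1\varepsilon/b_0,\qquad F(\varrho_{k^*})\ge\tfrac12(b_1\varepsilon)^{-d}.$$
We may assume $\mathbb Ek^*<\infty$.

Consider the process $F(\min\{\varrho_k,b_0/b_1\})$, which is bounded up to $k^*$. By Step 2 and (9), its conditional increment before $k^*$ is nonpositive if $\varrho_k\le1/b_1$, zero if $\varrho_k\ge1$, and at most $C$ otherwise. Optional stopping yields
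$$\mathbb E\,\#\{k<k^*:1/b_1\le\varrho_k\le1\}\ge c\,\varepsilon^{-d}.\tag{11}$$
In the original units, $\mathbb ET\ge c\tau(L/(U\tau))^d\ge c\mathcal T_h$.

If $\varepsilon$ is not small, then $\mathcal T_h\le CL/U$. Two vehicles at distance $L/2$ in still water already need time $L/(4U)$. This completes Theorem 1.

**Step 4: No deadline.** Let $\varepsilon$ be small, and enlarge $b_1$ if necessary. Whenever $b_1\varepsilon\le\varrho_k\le1/b_1$, a set of vortices of probability at least $c$ gives $\varrho_{k+1}\ge\varrho_k$ for all inputs. As long as such a vortex occurs at each of these steps, (9) keeps $\varrho_k\ge1/(b_0b_1)$. Hence $\mathbb P(T\ge n)\ge c^n>0$ for every $n$, which excludes a uniform deadline.

Against a deterministic protocol, choose such vortices inductively. This is possible because the positions at time $k$ depend only on earlier choices. The resulting fixed current has $T=\infty$. This completes Theorem 2. $\blacksquare$

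## VI. Consensus in Open Water

This section proves Theorem 4. The length $\Psi/U$ takes the place of the basin size.

### A. Upper bound

**Step 1: A finite invariant measure.** Let $w$ denote the measure of Lemma 2, and also its density, with $D=2d\Psi/U$. Define
$$W_j=w^{-1}\sum_k\partial_k(w\psi_{jk})=V_j+\sum_k\psi_{jk}\,\partial_k\log w.$$
Skew-symmetry gives $\operatorname{div}(wW)=0$, so the flow of $W$ preserves $w$. Also $|W-V|\le U/2$.

Interpolation gives $|\partial_l\psi_{jk}|\le2\sqrt{\Lambda\Psi}$. Since $\Pi\ge1$, the field $W$ is bounded and has Lipschitz constant at most $\Lambda_1=C\Lambda$. The vehicles may therefore treat $W$ as the current and $U/2$ as their speed limit.

Use steps of length $\delta=1/\Lambda_1$ and cubic cells of side $\eta=U\delta/8$. Relate cells that coincide or touch, and note that $\gamma:=\eta/D$ is comparable to $1/\Pi$. Moves are executed by (3), with $y$ drawn from $w$ conditioned on the chosen cell. All laws have bounded support, so Lemma 3 applies. Criterion (5) holds with $w$ in place of $\operatorname{vol}$, and densities below are relative to $w$.

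**Step 2: Spreading.** A vehicle starting at $x\in Q$ obtains density at most $1/w(Q)$ in one move, where
$$\log(1/w(Q))\le C(1+|x|/D+\log\Pi).$$
By Lemma 2, each further move lowers a density bound $\lambda$ to $\max\{2,e^{-c\gamma}\lambda\}$. The vehicles thus obtain independent positions with densities at most $2$ within time
$$C\big(\max_i|x_i|/U+\Lambda^{-1}\Pi^2\big).\tag{12}$$

**Step 3: Draining.** Vehicle 1 now drifts with $W$. Let $B$ be a centered cube made of cells, with side at most $CD$ and $w(B)\ge7/8$. Each of its cells has mass at least $c\gamma^d$.

Suppose vehicle 1 is in a cell $Q\subset B$, and let $A$ be a union of cells other than $Q$. If $A$ contains a cell of $B$, then $\mathcal R(A)\setminus A$ also contains one. Otherwise $w(A)\le1/8$, and Lemma 2 applies. In both cases
$$w(\mathcal R(A))\ge(1+c\gamma^d)\,w(A).$$
At such a step, the vehicles in $Q$ join vehicle 1 and stay with it. The others make a move that divides their density bound by $1+c\gamma^d$, as in (6). When vehicle 1 is outside $B$, all vehicles drift with $W$.

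Run this for $n=\lceil C\gamma^{-d}\log N\rceil$ steps. At each step vehicle 1 is outside $B$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ it is in $B$ for at least $n/2$ steps. Given such a path, each other vehicle fails to join with probability at most $2(1+c\gamma^d)^{-n/2}\le1/(2N)$.

A round consisting of Steps 2 and 3 therefore achieves consensus with probability at least $1/4$. At its end, vehicle 1 and the unmerged vehicles have (sub)densities at most $2$. The exponential tail of $w$ gives $\mathbb E\max_i|x_i|\le CD\log N$.

Repeat the rounds, treating merged vehicles as one, and charge the next spreading time (12) to the current round. Each round then has conditional expected cost at most $C\Lambda^{-1}\Pi^d\log N$. The expected number of rounds is at most $4$. Adding the first spreading time proves the upper bound.

### B. Lower bound

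Use the units of Section V with $\ell=\sqrt{2\tau\Psi}$, so that $\varepsilon^2=2/\Pi$. If $\varepsilon$ is not small, still water and initial distance $\Psi/U$ give the claim. Assume that $\varepsilon$ is small. The initial distance $\varrho_0=1/2$ is then admissible.

**Step 1: A field of vortices.** In each step, take an independent Poisson process of unit intensity. Keep the points that have no other point within distance $1/2$, and place an independently oriented vortex at each. The supports are disjoint, so Assumption 2 holds.

The law of this field is invariant under Euclidean motions. Given that a point lies in a vortex ball, its offset from the center is uniform. The derivation of (11) therefore applies unchanged. It remains to show that visits to $[1/b_1,1]$ are rare.

**Step 2: Large separations.** The displacement $\Phi(x)-x$ is nondegenerate, isotropic and of norm at most $1/2$. Displacements at points more than $3/2$ apart are independent. At such distances the relative position changes by a centered vector of norm at most $1$ and covariance $2\sigma I_d$, where $\sigma>0$, plus $O(\varepsilon)$.

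For a constant $b_2\ge2$, define an increasing function $R$ by $R(1/b_1)=0$ and
$$R'(\varrho)=\varrho^{1-d}q(\varrho),\qquad q(\varrho)=2-\frac{b_2}\varrho+\tanh(b_2\varepsilon\varrho)\qquad(\varrho\ge b_2),$$
with $R'=R'(b_2)$ below $b_2$.

The Laplacian of $R(\|z\|)$ is $\varrho^{1-d}q'$. For $\varrho\ge b_2$, its first and third derivatives are $O(\varrho^{1-d})$ and $O(\varrho^{-1-d})$, uniformly in $b_2$ and $\varepsilon$. For $\varrho_k\ge b_2+2$, Taylor's formula gives
$$\mathbb E_kR(\varrho_{k+1})-R(\varrho_k)\ge\varrho_k^{1-d}\big[\sigma q'(\varrho_k)-C(\varrho_k^{-2}+\varepsilon)\big].$$
We always have $q'\ge b_2\varrho^{-2}$, and $q'\ge b_2(\varrho^{-2}+\varepsilon)/3$ when $b_2\varepsilon\varrho\le1$. Fix $b_2\ge3C/\sigma$. The right side is then nonnegative when $b_2\varepsilon\varrho_k\le1$, and at least $-C\varepsilon\varrho_k^{1-d}$ otherwise. Hence
$$\mathbb E_kR(\varrho_{k+1})-R(\varrho_k)\ge-C\varepsilon^d\qquad(\varrho_k\ge b_2+2).\tag{13}$$

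**Step 3: Intermediate separations.** Let two drifters have relative position $z\ne0$ before a step and $z'$ after it. Isotropy gives $\mathbb Ez'=z$. If $\|z'\|\le\|z\|$ almost surely, strict convexity of the ball forces $z'=z$. By stationarity, the displacements at $0$ and $nz$ would then agree for every $n$. This contradicts their independence for large $n$.

Thus $\mathbb E(\|z'\|-\|z\|)_+$ is positive, and it is continuous in $z$. The increments are bounded, so for small $\varepsilon$ compactness gives
$$\mathbb P_k\big(R(\varrho_{k+1})\ge R(\varrho_k)+c\big)\ge c\qquad\text{for }\varrho_k\in J:=[1/b_1,\,b_2+2].\tag{14}$$

**Step 4: Counting visits.** Let $H(s)=0$ for $s\le0$ and $H(s)=e^{b_3s}-1$ for $0\le s\le R(b_2+4)$. Continue $H$ along its tangent beyond that point. It is convex, nondecreasing and Lipschitz, uniformly in $\varepsilon$. Put $H_k=H(R(\varrho_k))$.

If $\varrho_k\in J$ and $b_3$ is a large constant, (14) gives
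$$\mathbb E_kH_{k+1}\ge c(e^{b_3c}-1)e^{b_3R(\varrho_k)}\ge H_k+1.$$
Below $J$ we have $H_k=0\le H_{k+1}$. Above $J$, convexity and (13) apply. In all cases,
$$\mathbb E_kH_{k+1}-H_k\ge\mathbf 1_{\{\varrho_k\in J\}}-C\varepsilon^d.$$
The increments are bounded and $H_{k^*}=0$. Optional stopping and (11) give
$$C\varepsilon^d\,\mathbb Ek^*\ge\mathbb E\,\#\{k<k^*:\varrho_k\in J\}\ge c\,\varepsilon^{-d}.$$
Therefore $\mathbb Ek^*\ge c\varepsilon^{-2d}$, which is $\mathbb ET\ge c\Lambda^{-1}\Pi^d$ in the original units. $\blacksquare$

## VII. Results and Discussions

Table I lists the orders in three dimensions for strong currents, meaning $\Lambda L\ge U$ in the basin and $\Pi\ge1$ in open water.

**Table I. Minimax expected consensus time for $d=3$**

| Setting | Horizon | Order of $T^*$ |
|---|---|---|
| Basin, any $N$ | $h\le1/\Lambda$ | $\Lambda^2L^3/U^3$ |
| Basin, any $N$ | $1/\Lambda\le h\le L/U$ | $L^3/(U^3h^2)$ |
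| Basin, any $N$ | $h\ge L/U$ | $L/U$ |
| Open water, fixed $N$, start within $\Psi/U$ | $h\le1/\Lambda$ | $\Lambda^2\Psi^3/U^6$ |

Estimation and prediction have different effects in the basin. For fixed $N$, a perfect estimate of the present current does not improve the worst-case order of the protocol in Section IV. A forecast longer than $1/\Lambda$ removes $\Lambda$ from the bound altogether. These are worst-case statements, and learning may still help on a narrower class such as steady currents.

**Remark 1.** The lower bounds are not caused by the demand for exact coincidence. For small $\varepsilon$, (9) keeps $|x_1-x_2|>U\tau$ until step $k^*$. They therefore also bound the time to reach any formation of diameter at most $U\tau$.

**Remark 2.** The lower bounds use only the limit on the velocity through the water. They apply to vehicles with inertia and attitude dynamics whenever the positions satisfy (2). The upper bounds assume that this velocity can be commanded directly.

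## VIII. Conclusion

This paper has determined the minimax expected consensus time of velocity-controlled vehicles in a periodic incompressible current, up to constants depending only on the dimension. The result holds for every forecast horizon and every number of vehicles. A sure fixed-time guarantee is lost once $U\max\{h,1/\Lambda\}$ is small compared with the basin, but a bound in expectation, independent of the initial states, survives. For fixed $N$ and short forecasts, a distributed protocol attains this order without measuring the current, and the sharp order in open water has also been found.

Open questions include longer forecasts in open water, the necessity of the factors $\log N$, and upper bounds with inertia or forecast errors.

## Appendix A: Spreading by Random Inputs

We prove the density estimate used in Section IV. Let $a=U/(5\Lambda)\le L/5$. Let $\Phi_\xi$ be the flow over one interval under the input $U\xi$, where $\xi\in[-1,1]^d$. In lifted coordinates, Gronwall's inequality and $e^{1/5}-1<1/4$ give
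$$\big|\Phi_\xi(x)-\Phi_{\xi'}(x')-(x-x')-a(\xi-\xi')\big|\le\tfrac14\big(|x-x'|+a|\xi-\xi'|\big).$$
Thus $\xi\mapsto\Phi_\xi(x)$ is bi-Lipschitz with constants $3a/4$ and $5a/4$. By the contraction principle, its image contains the cube of radius $3a/4$ about $\Phi_0(x)$.

The transition density $p(x,y)$ is therefore at most $Ca^{-d}$, and at least $ca^{-d}$ on that cube. It is doubly stochastic, since each $\Phi_\xi$ preserves volume. If $|x-x'|\le a/5$, the cubes of $x$ and $x'$ share a cube of radius $a/2$. Hence
$$\Gamma(x,x'):=\int p(x,y)p(x',y)\,dy\ge ca^{-d}.$$

Let $\mathcal E_s(f)$ be the average of $\|f(\cdot+v)-f\|_{L^2}^2$ over $|v|\le s$. If $f$ and $f^+$ are the densities before and after an interval, then
$$\|f\|_{L^2}^2-\|f^+\|_{L^2}^2=\tfrac12\iint\Gamma(x,x')\big(f(x)-f(x')\big)^2dx\,dx'\ge c\,\mathcal E_{a/5}(f).$$

Let $s_j=2^ja/5\le L/2$. The triangle inequality gives $\mathcal E_{s_j}\le4^j\mathcal E_{a/5}$. The average of $f(\cdot+v)$ over $|v|\le s_j$ is a probability density bounded by $(2s_j)^{-d}$. Comparing $f$ with this average gives
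$$\|f\|_{L^2}^2\le2\cdot4^j\,\mathcal E_{a/5}(f)+2(2s_j)^{-d}.$$
While $\|f\|_{L^2}^2\ge4(2s_j)^{-d}$, each interval therefore multiplies it by at most $1-c4^{-j}$.

After the first interval, $\|f\|_{L^2}^2\le Ca^{-d}$. Consecutive thresholds differ by the factor $2^d$, so reaching the $j$-th takes at most $C4^j$ further intervals. Summing up to the largest $s_j\le L/2$ shows that $\|f\|_{L^2}^2\le CL^{-d}$ after $C(L/a)^2$ intervals. $\blacksquare$
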